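# Optimal Generalization of Pure Accuracy by a Selective Ensemble of Two Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pure accuracy (PA), which coincides with Cohen's κ, discounts the agreement that a classifier obtains by chance. Its generalization and its use in selective ensemble learning have been studied as separate topics. This paper asks a question that joins them: how many classifiers must a selective ensemble keep in order to learn PA at the best possible rate? The answer is exactly two. Suppose the base class has VC dimension $d$, the minority class has probability $p$, and there are $N$ instances. With one classifier, the minimax shortfall in PA has order $\sqrt{d\ln(1/p)/(Np)}$, so no fixed number of minority instances is enough for all imbalance ratios. We give an algorithm that selects two classifiers whose vote has shortfall $O(\sqrt{d/(Np)})$ under arbitrary label noise. No larger ensemble, and no other learner, improves this order. The main tool is a Bernstein-type inequality, free of logarithmic factors, for the overlap of two independently trained classifiers.

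**Index Terms**—Pure accuracy, selective ensemble learning, class imbalance, minimax rate, concentration inequality

## 1 Introduction

When one class is rare, a classifier can agree with most labels without having learned anything. The pure accuracy measure corrects for this by subtracting the accuracy of a random guess with the same output proportions [1], [2], [3].

Wang, Qian, Li, Liang and Zhang [1] studied PA in two ways. They gave a generalization bound, and they designed an algorithm that keeps a subset of the base classifiers and lets it vote, following the selective ensemble approach of [4]. Their bound does not say whether voting helps generalization, or how many classifiers should be kept. This paper answers both questions.

In the area of non-decomposable measures, the bounds of [1] and of Dembczyński et al. [5] have order $p^{-1}\sqrt{d/N}$ for a class of VC dimension $d$. Aghbalou et al. [6] obtained bounds for the balanced risk in terms of the minority sample size $Np$. Their bounds also contain a logarithm of $1/p$.

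More is known for the error probability. Without noise, Hanneke [7], building on Simon [8], showed that a majority vote removes the logarithmic loss of a single classifier. A vote of three is optimal in expectation by Aden-Ali et al. [9], and with high probability by Rawal and Zhivotovskiy [10]. With noise, Hanneke, Larsen and Zhivotovskiy [11] showed that a single classifier again loses a logarithm. They removed the loss in most regimes by a recursive combination of a growing number of classifiers. Mathiasen, Qian and Zhivotovskiy [12] then gave an optimal learner.

These results make a logarithm-free rate for PA plausible when the form of the output is unrestricted. To our knowledge, no published result attains the optimal rate for PA with a vote of bounded size. The contributions of this paper are the following.

- We prove that a selected vote of **two** base classifiers learns PA at the minimax optimal rate, for every imbalance ratio and with no assumption on the noise. One classifier is not enough.
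- We prove that the overlap of two independently trained sets exceeds a common bound on their training masses by only a Bernstein-type term, although each set may overfit badly. The case of zero training mass recovers the theorem of [10].

Section 2 states the problem and the main theorem. Section 3 gives the lower bounds and the overlap inequality. Section 4 presents the algorithm, and Section 5 concludes. Complete proofs are in the Supplementary Material after the references.

## 2 Pure Accuracy and the Size of a Selective Ensemble

Let $(X,Y)$ take values in $\mathcal X\times\{+1,-1\}$, with $p=\mathbb P(Y=+1)\in(0,1/2]$. Write $\nu$ and $\mu$ for the laws of $X$ in the positive and the negative class. We identify a classifier with the set on which it predicts $+1$.

The base class $\mathcal H$ has VC dimension at most $d\ge1$ and contains the constant negative classifier $\emptyset$. We assume the usual measurability conditions, for example that $\mathcal H$ is countable. The letter $C$ denotes a positive universal constant that may change from line to line, and $\asymp$ denotes equality up to such constants.

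### 2.1 The Definition of Pure Accuracy

If $h$ has accuracy $A$ and predicts $+1$ with probability $q$, then
$$PA(h)=\frac{A-RA}{1-RA},\qquad RA=pq+(1-p)(1-q).$$
Let $o=p/(1-p)$. Substituting $r=\nu(h)$ and $s=\mu(h)$ gives $PA(h)=\kappa(r,s)$, where
$$\kappa(r,s)=\frac{2(r-s)}{D(r,s)}\in[-1,1],\qquad D(r,s)=o(1-r)+(1+r-s)+\frac so. \tag{1}$$

**Lemma 1.** *Let $(r,s),(r',s')\in[0,1]^2$.*

*(a) $\max\{1,s/o\}\le D(r,s)\le 2+s/o$.*

*(b) For $\lambda\in[0,1]$,*
$$\Lambda_\lambda(r,s):=(\kappa(r,s)-\lambda)D(r,s)=c_\lambda r-\frac{s}{\theta_\lambda}-\lambda(1+o), \tag{2}$$
*where $c_\lambda=2-\lambda(1-o)\in[1,2]$ and $\theta_\lambda=(2+\lambda(1/o-1))^{-1}\in[p,1/2]$.*

*(c) If $|r'-r|\le\gamma$ and $|s'-s|\le\gamma(p+s)$, then $|D(r',s')-D(r,s)|\le3\gamma D(r,s)$ and $|\kappa(r',s')-\kappa(r,s)|\le8\gamma$.*

*(d) Multiplying $o$ by a factor in $[e^{-\gamma},e^{\gamma}]$ multiplies $\kappa$ by a factor in the same interval.*

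Part (b) is the standard linearization of a linear-fractional measure [13].

### 2.2 The Minimax Rate for Each Ensemble Size

We use the voting rule of [1]. The selected classifiers predict $+1$ when the sum of their $\pm1$ outputs is strictly positive, and $-1$ otherwise. The vote of two classifiers $a,b$ is therefore $a\cap b$.

**Definition 1.** *Let $PA^*=\sup_{h\in\mathcal H}PA(h)$. The minimax shortfall of ensembles of size $K$ is*
$$\mathcal R_K(N,p,d)=\sup_{\mathcal H}\ \inf_{\hat f}\ \sup_{\nu,\mu}\ \mathbb E\big[PA^*-PA(\hat f)\big].$$
*The infimum is over learners that receive $N$ i.i.d. labeled instances and output a vote of at most $K$ members of $\mathcal H$. We write $\mathcal R_{\rm all}$ when any output is allowed.*

**Theorem 1.** *Uniformly in $N$, $p$, $d$ and $K\ge2$,*
$$\mathcal R_1\asymp\min\left\{1,\sqrt{\frac{d\ln(1/p)}{Np}}\right\},\qquad \mathcal R_K\asymp\mathcal R_{\rm all}\asymp\min\left\{1,\sqrt{\frac d{Np}}\right\}.$$
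*Moreover, for each $\delta\in(0,1)$, a learner that outputs a vote of at most two members satisfies, with probability at least $1-\delta$,*
$$PA(\hat f)\ge PA^*-C\sqrt{\frac{d+\ln(1/\delta)}{Np}}. \tag{3}$$

To reach shortfall $\epsilon$, one classifier thus needs order $d\ln(1/p)/\epsilon^2$ minority instances in the worst case. Two classifiers need order $d/\epsilon^2$, whatever the imbalance. Further members can improve only the constant.

## 3 The Generalization Ability of One and of Two Classifiers

### 3.1 Bounds for a Single Classifier and for Arbitrary Learners

Let $\widehat{PA}_N$ be the empirical PA, taken to be zero if a class is absent from the sample.

**Theorem 2.** *(a) For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_{h\in\mathcal H}|PA(h)-\widehat{PA}_N(h)|\le C\sqrt{\frac{d\ln(1/p)+t}{Np}}.$$

*(b) $\mathcal R_1\ge C^{-1}\min\{1,\sqrt{d\ln(1/p)/(Np)}\}$.*

*(c) $\mathcal R_{\rm all}\ge C^{-1}\min\{1,\sqrt{d/(Np)}\}$.*

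These bounds adapt known arguments to PA and serve as benchmarks. In particular, (b) follows the construction of [11]. The logarithm comes from the majority class. That class has room for about $1/p$ disjoint false-positive regions of mass $p$, and some of them look small on the sample by chance.

### 3.2 A Concentration Inequality for the Overlap

Two independent samples are unlikely to be misleading in the same place. We now make this quantitative. Write $\mu_S$ for the empirical measure of a sample $S$.

**Definition 2.** *Let $S$ consist of $m$ i.i.d. points from $\mu$. A random set $u$, which may depend on $S$ arbitrarily, is $\theta$-thin on $S$ if $\mu_S(u)\le\theta$ always, and $u$ belongs to a fixed class that contains $\emptyset$ and has VC dimension at most $d$.*

**Lemma 2.** *Let $u$ be $\theta$-thin on $S$. Let $v,v'$ be $\theta$-thin on samples of the same size $m$, with $(v,v')$ independent of $(u,S)$. If $0<\eta\le1$ and $m\theta\eta^2\ge d$, then*
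$$\mathbb P\big(\mu(u\cap(v\cup v'))>\mu_S(u)+C\eta\theta\big)\le\exp(-m\theta\eta^3).$$

The sets $v$ and $v'$ may depend on each other and may coincide. The exponent $\eta^3$ is weaker than we need, but applying the lemma at two scales yields a Bernstein-type tail.

**Theorem 3.** *Let $u,v$ be $\tau$-thin on samples $S,S'$ of size $m$, with $(u,S)$ independent of $(v,S')$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\mu(u\cap v)\le\tau+C\sqrt{\frac{\tau(d+t)}m}+C\,\frac{d+t}m .$$

The coefficient of $\tau$ is one, and neither $\ln(1/\tau)$ nor $\ln(m/d)$ appears. For $\tau=0$, applying the theorem to the error sets of three consistent classifiers gives the result of [10]. Our use of inclusion probabilities and their level sets comes from [9]. As far as we know, [10] also works with high moments of the overlap. The new content is the case $\tau>0$.

## 4 Selective Ensemble Learning With Two Classifiers

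### 4.1 Why Selection Is Needed

Voting two independently trained maximizers of the empirical PA is not even consistent. Take $\mathcal H=\{\emptyset,h_1,h_2\}$ with $h_1,h_2$ disjoint, $\nu(h_i)=1/2$ and $\mu(h_i)=0$. Then $PA^*\ge1/2$. With probability tending to $1/2$, the two maximizers differ and their vote has PA zero.

The two members should agree on the minority class and make independent choices on the majority class. We therefore train one pair for each pattern of predictions on a minority sample. Indexing a pool by patterns is an idea used in [14]. Choosing among all these pairs by a union bound would cost another logarithm, so the algorithm first forms a shortlist.

### 4.2 Pair Selection Based on PA

**Algorithm 1. Pair Selection**

**INPUT:** A sample with $N_+$ positive and $N_-$ negative instances, the class $\mathcal H$, and a tolerance $\eta$.

**PROCEDURE:**

1. If $\min\{N_+,N_-\}<4$, return $\emptyset$. Otherwise compute $\kappa$ and $\Lambda$ with $\hat o=\min\{1,N_+/N_-\}$ in place of $o$. Form four disjoint positive blocks of size $n=\lfloor N_+/4\rfloor$ and four disjoint negative blocks of size $m=\lfloor N_-/4\rfloor$. Denote their empirical measures by $\nu_j$ and $\mu_j$, $j=1,\dots,4$.
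2. Let $\mathcal A$ be the set of patterns $A\subseteq\{1,\dots,n\}$ that $\mathcal H$ realizes on the first positive block. Among the members of $\mathcal H$ with pattern $A$, let $a_A$ minimize $\mu_1$ and let $b_A$ minimize $\mu_2$, with ties broken by a fixed rule. Put
$$f_A=a_A\cap b_A,\qquad \tau_A=\max\{\mu_1(a_A),\mu_2(b_A)\}.$$
3. Let $\mathcal G=\{a_A\cap b_B:A,B\in\mathcal A\}\cup\{\emptyset\}$. Let $g_0$ maximize $\kappa(\nu_3(g),\mu_3(g))$ over $\mathcal G$, and call the maximum $\lambda\in[0,1]$.
4. Form the shortlist $\mathcal V=\{A\in\mathcal A:\Lambda_\lambda(|A|/n,\tau_A)\ge-\eta\}$.

**OUTPUT:** A maximizer $\hat f$ of $\kappa(\nu_4(f),\mu_4(f))$ over $\{g_0\}\cup\{f_A:A\in\mathcal V\}$.

**Theorem 4.** *There is a universal $\eta_0>0$ with the following property. Suppose that $t\ge1$, $Np\ge d$, $0<\eta\le\eta_0$ and*
$$Np\,\eta^3\ge4\big(d\ln(eNp/d)+t\big). \tag{4}$$
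*Then, with probability at least $1-Ce^{-t}$,*
$$PA(\hat f)\ge PA^*-C\left(\sqrt{\frac{d+t}{Np}}+\eta^2\right).$$

The shortlist works because of the crossed pairs in Step 3. Suppose two shortlisted votes were close on the minority class and far apart on the majority class. Exchanging their members would then produce a vote better than $g_0$, which is impossible. Hence the minority class controls the metric entropy of the shortlist, and the last step loses no logarithm. Drawing a gain from the disagreement of near-optimal classifiers is also the guiding idea of [11]. Here the gain must be realized without adding a member, which Lemma 2 makes possible.

The tie rule of [1] matters. If ties went to the minority class, a pair would vote $a\cup b$, and the lower bound of Theorem 2(b) would hold for pairs as well.

## 5 Conclusion and Future Work

We determined the minimax rate of learning by PA for every ensemble size. One classifier pays a logarithm of the imbalance ratio, while two selected classifiers are optimal among all learners.

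The result is statistical. Algorithm 1 enumerates patterns, and its running time can be exponential in $d$. The rates also concern worst-case noise, and we do not claim that pairs are optimal when $PA^*$ is known to be close to one. Efficient selection and multi-class PA remain open.

## Supplementary Material

### A. Standard Tools

Besides Bernstein's inequality, we use the following facts about a class of VC dimension at most $d$. In (T2)–(T4), $S$ has $m$ i.i.d. points from $\mu$, $t\ge1$, and the bound holds for all members $h$ simultaneously with probability at least $1-e^{-t}$.

**(T1)** On $n$ points the class has at most $(ex/d)^d$ patterns, for any $x\ge\max\{n,d\}$. A family of patterns at pairwise normalized Hamming distance greater than $\gamma\in(0,1]$ has at most $(C/\gamma)^d$ elements [15]. Pairwise intersections of members form a class of VC dimension at most $Cd$.

**(T2)** For a fixed $w:\mathcal X\to[0,1]$,
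$$|(\mu_S-\mu)(w1_h)|\le C\sqrt{(d+t)\mu(w^2)/m}+C(d+t)/m.$$
This is the entropy bound with envelope $w$ [16, Theorem 2.14.1], combined with [15] and [17].

**(T3)** For a fixed set $R$,
$$\mu(h\cap R)\le4\mu_S(h\cap R)+C\big(d\ln(2+m\mu(R)/d)+t\big)/m.$$
For $R=\mathcal X$, with 2 in place of 4, this is the relative VC bound [18, Section 5.1]. For general $R$ it is trivial if $m\mu(R)\le Ct$. Otherwise, with probability at least $1-e^{-t}/2$, the number of points in $R$ is within a factor 2 of its mean. Condition on that number and apply the relative bound to $\mu(\cdot\mid R)$.

**(T4)** If $0<\gamma<1$ and $mp\gamma^2\ge C(d\ln(1/p)+t)$, then $|\mu_S(h)-\mu(h)|\le\gamma(p+\mu(h)+\mu_S(h))$ [19].

We also need one observation about conditioning.

**(T5)** Let $F$ be increasing and concave, and suppose $\mathbb P(\xi>F(t))\le e^{-t}$ for all $t\ge1$. If $\mathbb P(E)=e^{-z}$, then $\mathbb P(\xi>F(z+t)\mid E)\le e^{-t}$. Jensen's inequality gives $\mathbb E[\xi\mid E]\le F(z+2)$.

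### B. Proof of Lemma 1

The three terms of $D$ in (1) are nonnegative and $o\le1$. This gives (a) and (d). Rewriting $D=1+o+(1-o)r+(1/o-1)s$ gives (b).

For (c), let primes denote values at $(r',s')$. By (a), $|D'-D|\le\gamma+\gamma(p+s)/o\le3\gamma D$. The numerator in (1) changes by at most $5\gamma$, so
$$|\kappa-\kappa'|\le5\gamma/D+|\kappa'|\,|D'-D|/D\le8\gamma.\qquad∎$$

### C. Proof of Theorem 2

**(a)** Let $\gamma=\sqrt{(d\ln(1/p)+t)/(Np)}$. We may assume that $\gamma$ is below a small constant, since otherwise the claim is trivial. By Bernstein's inequality, $|N_+-Np|\le C\gamma Np$ with probability at least $1-2e^{-t}$.

Condition on such labels. Apply (T2) with $w=1$ to the positive instances and (T4) to the negative instances. The empirical rates are within $C\gamma$ of $r$ and within $C\gamma(p+s)$ of $s$. Lemma 1(c) and (d) give the claim, after increasing $t$ by a constant.

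**(b)** Let $M=\lceil4/p\rceil$ and $\Delta=\frac12\min\{1,\sqrt{d\ln(1/p)/(Np)}\}$. The domain consists of $x_+$, $x_0$ and a grid $[d]\times[M]$. The class consists of $\emptyset$ and all sets made of $x_+$ and one point from each row. Its VC dimension is $d$.

For $\sigma\in[M]^d$, let $\nu$ be concentrated on $x_+$. Let $\mu$ give mass $(1-\Delta)/(Md)$ to each $(i,\sigma_i)$, mass $1/(Md)$ to every other grid point, and the remainder to $x_0$.

Every nonempty member has $r=1$ and $s\le p/4$. In this range $\kappa\ge1/2$ and $-\partial_s\kappa=2/(pD^2)\ge2/(9p)$. A member that misses $\sigma_i$ in $W$ rows therefore has shortfall at least $\Delta W/(25d)$. This also holds for $\emptyset$, with $W=d$.

Changing one $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence at most $2N\Delta^2/(Md)\le\frac18\ln M$. Take $\sigma$ uniform and apply Fano's inequality to each row, given the others. Since $M\ge8$, each row is missed with probability at least $1-\frac18-\frac13>\frac12$. The expected shortfall is at least $\Delta/50$.

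In this class a union of two members is no better than any nonempty one of them. This justifies the remark on ties in Section 4.2.

**(c)** Put $c=c_{1/2}=(3+o)/2$ and $\theta=\theta_{1/2}=2p/(1+2p)$, and let $0<\Delta\le1/2$. The domain consists of $x_+$, $x_0$ and $[d]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$ set
$$\nu(x_+)=\tfrac12,\quad \nu(i,y)=\frac{1+\Delta\sigma_iy}{4d},\quad \mu(x_+)=\frac{\theta(1-o+c\Delta)}4,\quad \mu(i,y)=\frac{c\theta}{4d}.$$
These $\mu$-masses sum to at most $5\theta/4\le5/8$, and $x_0$ receives the rest. Let $h_\sigma=\{x_+\}\cup\{(i,\sigma_i):i\le d\}$. The class $\{\emptyset\}\cup\{h_\sigma\}$ has $2^d+1$ members, so its VC dimension is at most $d$.

Let $w=c\nu-\mu/\theta$. Direct substitution gives $h_\sigma=\{w>0\}$, $w(i,y)=c\Delta\sigma_iy/(4d)$ and $PA(h_\sigma)=1/2$. By (2), every set $f$ satisfies
$$\tfrac12-PA(f)=\frac1{D(\nu(f),\mu(f))}\sum_{x\in f\triangle h_\sigma}|w(x)|.$$
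Let $W$ count the points $(i,y)$ in $f\triangle h_\sigma$. If $x_0\notin f$, then $D\le5$ and the shortfall is at least $\Delta W/(20d)$. If $x_0\in f$, then $|w(x_0)|\ge3/(16p)$ and $D\le3/(2p)$, so the shortfall is at least $1/8\ge\Delta W/(20d)$.

Flipping one $\sigma_i$ changes the law of the sample by divergence at most $CNp\Delta^2/d$. Choose $\Delta$ to be a small constant times $\min\{1,\sqrt{d/(Np)}\}$. By Pinsker's inequality the total variation distance is then at most $1/2$. For uniform $\sigma$, any learner disagrees with $h_\sigma$ at $(i,+1)$ with probability at least $1/4$. Thus $\mathbb EW\ge d/4$. ∎

### D. Proof of Lemma 2

**Step 1: Conditional inclusion probabilities.** Let $u$ be any $\theta$-thin set, let $\mathbb P(E)=e^{-z}$, and put $\phi(x)=\mathbb P(x\in u\mid E)$. We claim that
$$\int\phi^{3/2}\,d\mu\le C(\theta+z/m). \tag{5}$$
Let $b=\theta+z/m$, so that $b\ge d/m$. For $0<y<1$ let $R=\{\phi>y\}$. By (T3), (T5) and the inequality $\ln(2+x)\le C(1+x^{1/6})$,
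$$y\mu(R)\le\mathbb E[\mu(u\cap R)\mid E]\le C\big(b+b^{5/6}\mu(R)^{1/6}\big).$$
Hence $\mu(\phi>y)\le Cby^{-6/5}$. Integrating against $\frac32y^{1/2}dy$ proves (5).

**Step 2: An auxiliary overlap.** Adjoin to $\mathcal X$ a disjoint interval $[0,2\theta]$ with Lebesgue measure, and call the combined measure $\tilde\mu$. Define the independent sets
$$U=u\cup[0,2\theta-\mu_S(u)],\qquad W=v\cup v'\cup[0,2\theta].$$
Their overlap is
$$Z=\tilde\mu(U\cap W)=\mu(u\cap(v\cup v'))-\mu_S(u)+2\theta\ge\theta.$$
For $\mathbf x=(x_1,\dots,x_j)$, let $\alpha_j(\mathbf x)=\mathbb P(x_1,\dots,x_j\in U)$ and $\beta_j(\mathbf x)=\mathbb P(x_1,\dots,x_j\in W)$, with $\alpha_0=\beta_0=1$. Integrals below are against powers of $\tilde\mu$ and omit tuples of zero probability. By Fubini's theorem,
$$\mathbb EZ^j=\int\alpha_j\beta_j.$$
Let $\phi_{\mathbf x}(y)=\alpha_{j+1}(\mathbf x,y)/\alpha_j(\mathbf x)$ and $\psi_{\mathbf x}(y)=\beta_{j+1}(\mathbf x,y)/\beta_j(\mathbf x)$. Apply (5) to $u$, and separately to $v$ and $v'$. This gives
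$$\int\phi_{\mathbf x}^{3/2}\le C\Big(\theta+\frac{\ln(1/\alpha_j)}m\Big),\qquad \int\psi_{\mathbf x}^{3/2}\le C\Big(\theta+\frac{\ln(1/\beta_j)}m\Big). \tag{6}$$

**Step 3: Fractional moments.** Let $\ell=\lceil m\theta\eta^2\rceil$, so that $d\le\ell\le2m\theta\eta^2$. For $\gamma\ge3/2$, (6) and the inequality $\ln(1/\alpha)\le4\ell\alpha^{-1/(4\ell)}$ give
$$\int\alpha_{j+1}^\gamma\le C\theta\int\alpha_j^{\gamma-1/(4\ell)}.$$
Start from $\gamma=7/4$ and iterate at most $\ell$ times. The exponent never falls below $3/2$, so $\int\alpha_j^{7/4}\le(C\theta)^j$ for $j\le\ell$. The same holds for $\beta_j$. By the Cauchy–Schwarz inequality, $\int(\alpha_j\beta_j)^{7/8}\le(C\theta)^j$.

Let $\pi_j$ be the probability measure with density $\alpha_j\beta_j/\mathbb EZ^j$, and let $z(\mathbf x)=\ln(1/(\alpha_j\beta_j))$. Since $\mathbb EZ^j\ge\theta^j$, Jensen's inequality yields
$$\mathbb E_{\pi_j}z\le8\ln\frac{\int(\alpha_j\beta_j)^{7/8}}{\mathbb EZ^j}\le Cj. \tag{7}$$

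**Step 4: The moment recursion.** For fixed $\mathbf x$, the function $\psi_{\mathbf x}$ is deterministic, takes values in $[0,1]$, and equals 1 on the adjoined interval. Therefore
$$\begin{aligned}\int\phi_{\mathbf x}\psi_{\mathbf x}&=2\theta+\mathbb E\big[\mu(\psi_{\mathbf x}1_u)-\mu_S(u)\,\big|\,x_1,\dots,x_j\in U\big]\\&\le2\theta+C\sqrt{\theta(d+z)/m}+C(d+z)/m.\end{aligned}$$
The inequality uses $\mu_S(u)\ge\mu_S(\psi_{\mathbf x}1_u)$, then (T2) and (T5), and finally $\mu(\psi_{\mathbf x}^2)\le C(\theta+z/m)$ from (6).

The last bound is concave in $z$. Averaging over $\pi_j$ and using (7), we obtain for $j<\ell$
$$\frac{\mathbb EZ^{j+1}}{\mathbb EZ^j}=\mathbb E_{\pi_j}\int\phi_{\mathbf x}\psi_{\mathbf x}\le2\theta+C\sqrt{\theta\ell/m}+C\ell/m\le(2+C\eta)\theta.$$
Thus $\mathbb EZ^\ell\le((2+C\eta)\theta)^\ell$. Markov's inequality gives
$$\mathbb P\big(Z>e^\eta(2+C\eta)\theta\big)\le e^{-\eta\ell}\le e^{-m\theta\eta^3}.$$
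Since $e^\eta\le1+2\eta$, subtracting $2\theta$ from $Z$ proves the lemma. ∎

### E. Proof of Theorem 3

Put $\theta=\max\{\tau,(d+t)/m\}$, $\epsilon=\sqrt{(d+t)/(m\theta)}\le1$ and $\eta=\epsilon^{3/5}$. Then $m\theta\eta^3\ge d+t$.

Call a pair of sets *bad* if its overlap exceeds $\tau+C_1\epsilon\theta$, where $C_1$ is chosen below. Let $\beta$ be the probability that $(u,v)$ is bad. Take independent copies $u',v'$ of $u,v$, with their own samples. By two applications of the Cauchy–Schwarz inequality, the four pairs $(u,v)$, $(u,v')$, $(u',v)$, $(u',v')$ are all bad with probability at least $\beta^4$. We show that this cannot happen outside five events, each of probability at most $e^{-t}$.

Suppose all four pairs are bad, and let $R=u'\cap v'$. By Lemma 2, outside two of the events,
$$\mu(v'\cap(u\cup u'))\le\tau+C\eta\theta,\qquad\mu(u'\cap(v\cup v'))\le\tau+C\eta\theta.$$
In particular $\mu(R)\le C\theta$. Each bad pair has overlap greater than $\tau$, so inclusion–exclusion gives
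$$\mu(u\cap R)\ge\tau-C\eta\theta,\qquad\mu(v\cap R)\ge\tau-C\eta\theta.$$

The set $R$ is independent of $(u,S,v,S')$. Condition on $R$ and apply (T2) with $w=1_R$ to both samples. Outside two more events,
$$\mu_S(u\setminus R)\le\tau-\mu(u\cap R)+C\epsilon\theta\le C_2\eta\theta, \tag{8}$$
and likewise $\mu_{S'}(v\setminus R)\le C_2\eta\theta$. The constant $C_2\ge1$ does not depend on $C_1$.

Still conditioning on $R$, consider $u\setminus R$ and $v\setminus R$. Replace either by $\emptyset$ whenever its empirical mass exceeds $\theta'=C_2\eta\theta$. The resulting sets are $\theta'$-thin and conditionally independent. Apply Lemma 2 with parameters $\theta'$ and $\eta'=\eta^{2/3}$. Here $m\theta'\eta'^3\ge d+t$ and $\eta'\theta'=C_2\epsilon\theta$. In the case under consideration no replacement occurs, so outside a fifth event,
$$\mu((u\cap v)\setminus R)\le\mu_S(u\setminus R)+C\epsilon\theta.$$

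Adding $\mu(u\cap R)$ and using the first inequality of (8) gives $\mu(u\cap v)\le\tau+C_3\epsilon\theta$, where $C_3$ does not depend on $C_1$. With $C_1=C_3$, the pair $(u,v)$ is not bad, a contradiction.

Hence $\beta^4\le5e^{-t}$. Replacing $t$ by $4t+2$ completes the proof. ∎

### F. Proof of Theorem 4

Put $\epsilon=\sqrt{(d+t)/(Np)}$ and $k=Np\eta^3$. Condition (4) gives $\epsilon\le\eta^{3/2}$.

**Step 1: The labels.** With probability at least $1-2e^{-t}$, we have $|N_+-Np|\le C\epsilon Np$. Condition on such labels. For small $\eta_0$,
$$Np/8\le n\le Np,\qquad m\ge N/16,\qquad|\ln(\hat o/o)|\le C\epsilon.$$
The eight blocks are now independent i.i.d. samples. By Lemma 1(d), replacing $o$ by $\hat o$ changes every PA by at most $C\epsilon$, so we use $\hat o$ from now on. Lemma 1 then holds with $p$ replaced by a number in $[p/2,2p]$. By (T1) and (4), $|\mathcal A|\le e^{k/4}$.

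Write $\theta=\theta_\lambda\ge p/2$, $\Lambda(g)=\Lambda_\lambda(\nu(g),\mu(g))$ and $D(g)=D(\nu(g),\mu(g))$. Fix $h^*\in\mathcal H$ with $PA(h^*)\ge\max\{0,PA^*-\epsilon\}$. Let $s^*=\mu(h^*)$, and let $A^*$ be the pattern of $h^*$.

**Step 2: Four events.** Each of the following holds with probability at least $1-Ce^{-t}$.

**(E1)** $|\nu_j(g)-\nu(g)|\le C\epsilon$ for all $j$ and every intersection $g$ of two members of $\mathcal H$.

This follows from (T1) and (T2).

**(E2)** $|\mu_j(g)-\mu(g)|\le C\eta^{3/2}(p+\mu(g))$ for $j=3,4$ and all $g\in\mathcal G$.

Given $\mathcal G$, apply Bernstein's inequality with failure probability $2e^{-k}$ and take a union bound.

**(E3)** For all $A,B\in\mathcal A$ and all $\vartheta=2^ip$ with integer $i\ge4$ and $\vartheta\ge\max\{\tau_A,\tau_B\}$,
$$\mu(a_A\cap(b_A\cup b_B))\le\tau_A+C\eta\vartheta,\qquad\mu(b_B\cap(a_A\cup a_B))\le\tau_B+C\eta\vartheta.$$

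Condition on the first positive block. For fixed $A,B,i$, replace each set by $\emptyset$ when its training mass exceeds $\vartheta$, and apply Lemma 2. The total failure probability is at most $2|\mathcal A|^2\sum_{i\ge4}\exp(-2^{i-4}k)\le Ce^{-t}$.

**(E4)** Both $\tau_{A^*}$ and $\mu(f_{A^*})$ are at most $s^*+C\epsilon(p+s^*)$.

By minimality, $\tau_{A^*}\le\max\{\mu_1(h^*),\mu_2(h^*)\}$. Bernstein's inequality bounds this by the deterministic number $\tau=s^*+C\epsilon(p+s^*)$. Condition on the first positive block, replace $a_{A^*}$ or $b_{A^*}$ by $\emptyset$ when its training mass exceeds $\tau$, and apply Theorem 3.

Assume (E1)–(E4) from now on.

**Step 3: Some final candidate has PA at least $PA(h^*)-C\epsilon$.**

First suppose $A^*\in\mathcal V$, and let $\lambda^*=PA(h^*)$. Since $\Lambda_{\lambda^*}$ vanishes at $h^*$, (2) gives $s^*\le2\theta_{\lambda^*}$. The sets $f_{A^*}$ and $h^*$ have the same pattern, so (E1) gives $\nu(f_{A^*})\ge\nu(h^*)-C\epsilon$. With (E4), the value of $\Lambda_{\lambda^*}$ at $f_{A^*}$ is at least $-C\epsilon$. As $D\ge1$, we obtain $PA(f_{A^*})\ge\lambda^*-C\epsilon$.

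Now suppose $A^*\notin\mathcal V$, and let $y=s^*/\theta$. The definition of $\mathcal V$, (E1) and (E4) give $\Lambda(h^*)\le-\eta+C\epsilon(1+y)$. Also $\Lambda(h^*)\le2-y$ by (2). Use the first bound for $y\le3$ and the second for $y>3$. For small $\eta_0$ this yields $\Lambda(h^*)\le-\eta(1+y)/8$. Since $D(h^*)\le C(\theta/p)(1+y)$,
$$PA(h^*)\le\lambda-C^{-1}\eta p/\theta.$$
The function $\Lambda_\lambda$ vanishes at $(\nu_3(g_0),\mu_3(g_0))$, and Lemma 1(a) gives $p+\mu(g_0)\le CpD(g_0)$. So (E1) and (E2) give
$$PA(g_0)\ge\lambda-C\epsilon-C\eta^{3/2}p/\theta.$$
For small $\eta_0$, these two inequalities imply $PA(g_0)\ge PA(h^*)-C\epsilon$.

**Step 4: The geometry of the shortlist.** We first show that
$$\Lambda(g)\le C\eta\quad\text{for all }g\in\mathcal G. \tag{9}$$
If $\mu(g)\ge2\theta$, this follows from (2). Otherwise it follows from (E1) and (E2), because $\Lambda_\lambda(\nu_3(g),\mu_3(g))\le0$ by the definition of $\lambda$.

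Let $A\in\mathcal V$. By (2), $\tau_A\le3\theta$, so (E3) applies to shortlisted patterns with some $\vartheta\le32\theta$. It gives $\mu(f_A)\le\tau_A+C\eta\theta$. By (E1), $\nu(f_A)$ is within $C\epsilon$ of $|A|/n$. Comparing (9) for $f_A$ with the inequality that defines $\mathcal V$ then gives $\mu(f_A)\ge\tau_A-C\eta\theta$. Consequently
$$|\mu(f_A)-\tau_A|\le C\eta\theta,\qquad|\Lambda(f_A)|\le C\eta. \tag{10}$$

Take $A,B\in\mathcal V$, and put $\rho(A,B)=|A\triangle B|/n$ and $g=a_A\cap b_B$. By (E3) and (10),
$$\mu(g\setminus f_A)=\mu(a_A\cap(b_A\cup b_B))-\mu(f_A)\le C\eta\theta.$$
The pattern of $g$ is $A\cap B$, so $\nu(g)\ge\nu(f_A)-\rho(A,B)-C\epsilon$. By (9) and (10), $\Lambda(g)\le\Lambda(f_A)+C\eta$. Equation (2) now gives
$$\mu(f_A)-\mu(g)\le C\theta(\rho(A,B)+\eta).$$
Since $\mu(f_A\triangle g)=\mu(f_A)-\mu(g)+2\mu(g\setminus f_A)$, a bound of the same form holds for $\mu(f_A\triangle g)$. The second inequality of (E3) gives the same conclusion for $f_B$. Therefore
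$$\mu(f_A\triangle f_B)\le C\theta(\rho(A,B)+\eta)\qquad(A,B\in\mathcal V). \tag{11}$$

**Step 5: The final validation.** The shortlist, $\theta$, and statements (10) and (11) depend only on blocks 1–3. Fix these blocks so that (10) and (11) hold. We claim that, with probability at least $1-Ce^{-t}$ over block 4,
$$|\mu_4(f_A)-\mu(f_A)|\le C\theta(\epsilon+\eta^2)\quad\text{for all }A\in\mathcal V. \tag{12}$$

Assume $\mathcal V$ is nonempty, and let $J=\lceil\log_2(1/\eta)\rceil$. For $0\le j\le J$, (T1) provides a $2^{-j}$-net of $(\mathcal V,\rho)$ inside $\mathcal V$ with at most $e^{Cd(j+1)}$ elements. Let $A_j$ be the net point nearest to $A$. Identifying sets with their indicators, write
$$f_A=f_{A_0}+\sum_{j=1}^J(f_{A_j}-f_{A_{j-1}})+(f_A-f_{A_J}).$$

At level $j\le J$ there are at most $e^{Cd(j+1)}$ possible terms. By (10) and (11), each has second moment at most $C\theta2^{-j}$ under $\mu$. Note that $(d+t)/m\le C\theta\epsilon^2$. By Bernstein's inequality, outside an event of probability $e^{-t-j}$, all their deviations are at most
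$$C\theta\big(\epsilon\sqrt{(j+1)2^{-j}}+(j+1)\epsilon^2\big).$$
These bounds sum to at most $C\theta\epsilon$, because $J^2\epsilon\le J^2\eta^{3/2}\le C$.

The last term has at most $e^{k/4}$ possibilities, each with second moment at most $C\theta\eta$. As $k/m\le C\theta\eta^3$, its deviation is at most $C\theta\eta^2$ outside an event of probability $2e^{-3k/4}$. This proves (12).

Let hats denote values computed from block 4, and let $f=f_A$ with $A\in\mathcal V$. By (E1) and (12), $|\hat\Lambda(f)-\Lambda(f)|\le C(\epsilon+\eta^2)$. By (E1), (E2) and Lemma 1(c), $|\hat D(f)-D(f)|\le C\eta^{3/2}D(f)$. Using $\kappa=\lambda+\Lambda/D$, $\hat D\ge1$ and (10),
$$|\hat\kappa(f)-PA(f)|\le\frac{|\hat\Lambda-\Lambda|}{\hat D}+\frac{|\Lambda|\,|\hat D-D|}{D\hat D}\le C(\epsilon+\eta^2).$$

The remaining candidate $g_0$ does not depend on block 4. Bernstein's inequality and Lemma 1(c) give $|\hat\kappa(g_0)-PA(g_0)|\le C\epsilon$ with probability at least $1-Ce^{-t}$.

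All final candidates are thus evaluated to within $C(\epsilon+\eta^2)$. Together with Step 3, this proves the theorem. ∎

### G. Proof of Theorem 1

The lower bounds are Theorem 2(b) and (c). The upper bound on $\mathcal R_1$ follows by maximizing $\widehat{PA}_N$ and integrating the tail in Theorem 2(a).

For (3), take $t=\ln(1/\delta)+C$ and $\eta=((d+t)/(Np))^{1/4}$. If $\eta$ exceeds a small constant, (3) is trivial. Otherwise $Np\eta^3=(d+t)/\eta$, while $d\ln(eNp/d)\le(d+t)(1+4\ln(1/\eta))$. So (4) holds, and Theorem 4 gives (3).

For the bound in expectation, take $\eta=(d/(Np))^{1/4}$, which we may again assume to be small. With this one tolerance, (4) holds for all $1\le t\le d/(8\eta)$. The shortfall never exceeds 2, so integrating the tail in Theorem 4 gives
$$\mathcal R_2\le C\sqrt{d/(Np)}+Ce^{-1/(8\eta)}\le C\sqrt{d/(Np)}.$$
Finally, $\mathcal R_{\rm all}\le\mathcal R_K\le\mathcal R_2$ for every $K\ge2$. ∎
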